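\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tX}{\widetilde{X}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\textbf{Decoupling Markov Chains by Reflection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{i+1}=\Phi(X_i,U_i)$ be a Markov chain with kernel $P$ driven by i.i.d.\ inputs, and let $\tX_{i+1}=\Phi(X_i,\tU_i)$ repeat each transition with an independent input. Bou-Rabee and de la Pe\~na proved that
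\[
\Var\Bigl(\sum_{i=1}^N f(X_i)\Bigr)\le 2\,\Var\Bigl(\sum_{i=1}^N f(\tX_i)\Bigr)
\]
by appealing to a decoupling inequality for tangent sequences. We give a two-line computation that replaces both that inequality and the verification of its hypotheses. It shows that each covariance of the sequence $f(\tX_i)$ is the average of the corresponding covariances of $f(X_i)$ and of its \emph{reflection} $2Pf(X_{i-1})-f(X_i)$. The two sides of the inequality therefore differ by a variance. The only tool is Fubini's theorem. The same identity explains why the constant $2$ is sharp and, together with the ergodic theorem, shows that the decoupled averages are consistent for every integrable observable.
\end{abstract}

\section{Introduction}

In Markov chain Monte Carlo, an integral $\mu(f)$ is approximated by averaging $f$ along a chain $(X_i)_{i\ge0}$ whose kernel $P$ leaves the probability measure $\mu$ invariant. The error of a long run is measured by the time-average variance constant
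\[
\sigma_f^2=\lim_{N\to\infty}\frac1N\,\Var\Bigl(\sum_{i=1}^N f(X_i)\Bigr);
\]
see, e.g., \cite[Chapter IV]{AG}.

Bou-Rabee and de la Pe\~na \cite{BP} attached to the chain a second sequence, which estimates the same integral and whose variance controls that of the chain up to a factor $2$. This note derives both facts from one elementary identity between covariances.

\subsection{The Chain and Its Tangent-Decoupled Sequence}

Let $S$ and $\mathbb A$ be measurable spaces, $\nu$ a probability measure on $\mathbb A$, and $\Phi:S\times\mathbb A\to S$ a measurable map. The \emph{inputs} are independent random variables $X_0,U_0,\tU_0,U_1,\tU_1,\dots$, where $X_0$ takes values in $S$ and all the others have law $\nu$. As in \cite{BP}, the backbone chain and its tangent-decoupled sequence are
\begin{equation}\label{eq:chain}
X_{i+1}=\Phi(X_i,U_i),\qquad \tX_{i+1}=\Phi(X_i,\tU_i),\qquad i\ge0 .
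\end{equation}
Thus $Pf(x)=\int f(\Phi(x,u))\,\nu(du)$. Since $X_i$ involves neither $U_i$ nor $\tU_i$, the variables $X_{i+1}$ and $\tX_{i+1}$ have the same law. We define $\widetilde\sigma_f^{\,2}$ like $\sigma_f^2$, with $\tX_i$ in place of $X_i$.

\subsection{Reflected Sequence}

Comparisons between a dependent sum and its decoupled version have a long history; see \cite{PG}. Sharp bounds were found for the second moment of randomly stopped sums in \cite{PGov}, and for moments of nonnegative sums in \cite{H}. The proof in \cite{BP} checks that $(f(X_i))$ and $(f(\tX_i))$ are tangent and that the latter is conditionally independent, and then quotes the sharp $L^2$ inequality of de la Pe\~na, Yao, Alemayehu and de la Pe\~na \cite[Theorem 3.1]{PYA}. That inequality is proved by splitting the sum into a martingale $M$ and its compensator $A$, bounding $(M+A)^2$ by $2M^2+2A^2$, evaluating $\E M^2$ by orthogonality, and reassembling the resulting terms into the second moment of the decoupled sum.

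We keep the conditional means used in \cite{PYA}, but we neither split nor estimate the sum. Instead, we reflect each observation about its conditional mean. Reflections of this kind are familiar from antithetic sampling \cite{HM} and overrelaxation \cite{Adler}.

\begin{definition}[Reflected sequence]\label{def:reflected}
For measurable $f:S\to\R$ and $i\ge1$, write $d_i=f(X_i)$ and $e_i=f(\tX_i)$. When $d_i$ is integrable, set
\[
m_i=Pf(X_{i-1}),\qquad r_i=2m_i-d_i .
\]
We call $(r_i)$ the \emph{reflected sequence}.
\end{definition}

If $d_i$ is square integrable, then so is $e_i$, which has the same law, and so are $m_i$ and $r_i$, by Jensen's inequality.

\subsection{Main results}

We prove the two main theorems of \cite{BP}, each in a slightly stronger form.

\begin{theorem}[Consistency]\label{thm:consistency}
If $(X_i)_{i\ge0}$ is stationary and ergodic with $X_0\sim\mu$, then for every $f\in L^1(\mu)$,
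\[
\frac1N\sum_{i=1}^N f(\tX_i)\;\xrightarrow{\mathrm{a.s.}}\;\mu(f).
\]
\end{theorem}

This is \cite[Theorem 1.2]{BP} without the hypothesis $f\circ\Phi\in L^2(\mu\times\nu)$, which by invariance amounts to $f\in L^2(\mu)$.

\begin{theorem}[Variance comparison with exact remainder]\label{thm:variance}
Let $N\ge1$, and let $f(X_1),\dots,f(X_N)$ be square integrable, as they are when $X_0\sim\mu$ and $f\in L^2(\mu)$. Then
\begin{equation}\label{eq:variance}
2\,\Var\Bigl(\sum_{i=1}^N f(\tX_i)\Bigr)-\Var\Bigl(\sum_{i=1}^N f(X_i)\Bigr)
=\Var\Bigl(\sum_{i=1}^N r_i\Bigr)\;\ge\;0 .
\end{equation}
In particular, $\sigma_f^2\le2\,\widetilde\sigma_f^{\,2}$ whenever the two limits exist.
\end{theorem}

The inequality is \cite[Theorem 1.3]{BP}. Its proof here consists of Lemma~\ref{lem:reflection} and a summation. The lemma concerns only two times at once, so no property of the sums has to be established, and no estimate is made until the final observation that a variance is nonnegative. The initial law is arbitrary. Square integrability is also needed for the argument in \cite{BP}; Section~\ref{sec:moments} shows separately that the inequality survives without it. Sharpness is read off from \eqref{eq:variance} in Section~\ref{sec:ar1}.

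\section{Reflection for Markov Chains}

This section proves the covariance identity and deduces consistency from it.

\subsection{The Covariance Identity}

Integrating $d_j$ or $r_j$ over the input $U_{j-1}$ gives $m_j$, and so does integrating $e_j$ over $\tU_{j-1}$. By Fubini's theorem, we may make this replacement in one argument of a covariance whenever the other argument does not involve the input in question.

\begin{lemma}[Reflection identity]\label{lem:reflection}
If $d_i$ and $d_j$ are square integrable, then
\begin{equation}\label{eq:reflection}
\Cov(d_i,d_j)+\Cov(r_i,r_j)=2\,\Cov(e_i,e_j).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, assume $i\le j$. For $i<j$,
\[
\Cov(d_i,d_j)+\Cov(r_i,r_j)=\Cov(d_i+r_i,\,m_j)=2\,\Cov(m_i,m_j)=2\,\Cov(e_i,e_j).
\]
The first equality integrates out $U_{j-1}$, which enters neither $d_i$ nor $r_i$. The last integrates out the distinct inputs $\tU_{i-1}$ and $\tU_{j-1}$, which do not enter the backbone.

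For $i=j$, since $m_j$ does not involve $U_{j-1}$,
\[
\Var(r_j)=\Var(d_j)+4\,\Cov(m_j,\,m_j-d_j)=\Var(d_j)=\Var(e_j).\qedhere
\]
\end{proof}

\begin{remark}[General tangent sequences]
The brevity of the proof does not come from the Markov property. Let $(d_i)$ be any square-integrable sequence adapted to $(\F_i)$, and let $(e_i)$ be a decoupled version of it: the $e_i$ are independent given a $\sigma$-algebra $\G$, and the law of $e_i$ given $\G$ is that of $d_i$ given $\F_{i-1}$. With $m_i=\E[d_i\mid\F_{i-1}]=\E[e_i\mid\G]$, the same two displays hold, by conditioning on $\F_{j-1}$ and on $\G$. They therefore also prove \cite[Theorem 3.3]{PYA}.
\end{remark}

\subsection{Consistency of the Decoupled Averages}

We use Birkhoff's theorem in the following form \cite[Theorem 7.2.1]{D}: the averages of a stationary sequence of integrable random variables converge almost surely, and if the sequence is ergodic the limit is its mean. Lemma~\ref{lem:reflection} identifies the limit for the decoupled sequence.

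\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
The sequences $(X_i)$ and $(\tU_i)$ are stationary and independent of each other. Hence $(e_i)$ is stationary, and it is integrable because $\tX_i\sim\mu$. Its averages thus converge almost surely, and it suffices to show that they tend to $\mu(f)$ in $L^1$.

Suppose that $f$ is bounded. Birkhoff's theorem for $(f(X_i))$ and $(Pf(X_i))$ shows that the averages of $(d_i)$ and of $(r_i)$ converge almost surely to a constant. They are bounded, so their variances tend to $0$. Summing \eqref{eq:reflection} over $1\le i,j\le N$ and dividing by $N^2$, we see that the variance of $N^{-1}\sum_{i=1}^N e_i$ tends to $0$ as well. Its mean is $\mu(f)$, which settles this case.

For $f\in L^1(\mu)$ and any bounded measurable $g$, it follows from $\tX_i\sim\mu$ that
\[
\limsup_{N\to\infty}\,\E\Bigl|\frac1N\sum_{i=1}^N f(\tX_i)-\mu(f)\Bigr|\le2\,\mu(|f-g|).
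\]
Taking $g$ to be a truncation of $f$ makes the right side arbitrarily small.
\end{proof}

\section{Variance Comparison}

\subsection{The Exact Remainder}

The variance of a sum is the sum of all the covariances of its terms, so Lemma~\ref{lem:reflection} gives the comparison at once.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Sum \eqref{eq:reflection} over $1\le i,j\le N$ to obtain \eqref{eq:variance}. For the last assertion, divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{remark}[Relation to the martingale proof]
The compensator and martingale in \cite{PYA} are $A=\sum m_i$ and $M=\sum(d_i-m_i)$, so $\sum r_i=A-M$. After centering, the remainder in \eqref{eq:variance} is therefore exactly what is lost in the bound $(M+A)^2\le2M^2+2A^2$, and it can also be recovered from that argument by the parallelogram law. Starting from the remainder is what lets us omit the evaluation of $\E M^2$ and the reassembly of the decoupled sum.
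\end{remark}

\subsection{Removing the Moment Assumption}\label{sec:moments}

Away from stationarity, $f\in L^2(\mu)$ need not make $f(X_i)$ square integrable. The inequality of \cite{BP} still holds if variables outside $L^2$ are assigned infinite variance. This is the case $g=0$ of the next proposition, which is not used elsewhere. Its proof, by the standard device of conditioning on the initial state, is independent of Lemma~\ref{lem:reflection}. Write $T_N=\sum_{i=1}^N d_i$ and $\tT_N=\sum_{i=1}^N e_i$.

\begin{proposition}[Arbitrary observables and initial laws]
Let $f,g:S\to\R$ be measurable and $N\ge0$. If $g(X_0)$ and $\tT_N$ are square integrable, then so is $T_N$. Moreover, $\E T_N=\E\tT_N$ and
\[
\Var\bigl(g(X_0)+T_N\bigr)\le2\,\Var\bigl(g(X_0)\bigr)+2\,\Var(\tT_N).
\]
\end{proposition}

\begin{proof}
We induct on $N$, for all $g$ and all initial laws at once. The case $N=0$ is trivial. Let $N\ge1$, and let a subscript $x$ indicate the start $X_0=x$. For almost every $x$ under the initial law, $\E_x\tT_N^2<\infty$. From such a start, $e_1$ and $e_2+\dots+e_N$ are independent with square-integrable sum, so each is square integrable by Fubini's theorem. Also $d_1=f(X_1)$ has the law of $e_1$. The induction hypothesis for the chain $(X_{i+1})_{i\ge0}$, with $g=f$, gives $\E_xT_N=\E_x\tT_N=:h(x)$ and
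\[
\Var_x(T_N)\le2\,\Var_x(e_1)+2\,\Var_x(e_2+\dots+e_N)=2\,\Var_x(\tT_N).
\]
In particular $\E_xT_N^2\le2\,\E_x\tT_N^2$. Integrating over $x$ shows that $T_N$ is square integrable and has the same mean as $\tT_N$. Finally, by the law of total variance,
\begin{align*}
\Var\bigl(g(X_0)+T_N\bigr)
&=\Var\bigl(g(X_0)+h(X_0)\bigr)+\E\,\Var_{X_0}(T_N)\\
&\le2\,\Var\bigl(g(X_0)\bigr)+2\,\Var\bigl(h(X_0)\bigr)+2\,\E\,\Var_{X_0}(\tT_N)\\
&=2\,\Var\bigl(g(X_0)\bigr)+2\,\Var(\tT_N).\qedhere
\end{align*}
\end{proof}

\section{Case Study: The AR(1) Chain Revisited}\label{sec:ar1}

The extremal example of \cite[Section 5]{BP} is the stationary chain $X_{i+1}=aX_i+U_i$, with $|a|<1$, standard normal inputs $U_i$, and observable $f(x)=x$. It is analyzed there through autocovariance series and spectral densities. Reflection makes both calculations unnecessary.

\subsection{Sharpness of the constant}

Here $r_i=2aX_{i-1}-X_i$. At $a=\tfrac12$ the reflected sum telescopes, and \eqref{eq:variance} becomes
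\[
2\,\Var(\tT_N)-\Var(T_N)=\Var(X_0-X_N).
\]
The right side is bounded in $N$. Summing the recursion gives $T_N=2\sum_{i=0}^{N-1}U_i+X_0-X_N$, whence $\sigma_f^2=4$. It follows that $\widetilde\sigma_f^{\,2}=2$, so no constant smaller than $2$ is possible.

\subsection{Domination of covariance matrices}

Set $\tX_0=X_0$ and $d_0=e_0=m_0=r_0=f(X_0)$. The proof of Lemma~\ref{lem:reflection} then covers the index $0$, at which nothing needs to be integrated out. Let $\Sigma$ and $\widetilde\Sigma$ be the covariance matrices of $(d_0,\dots,d_N)$ and $(e_0,\dots,e_N)$. By \eqref{eq:reflection}, $2\widetilde\Sigma-\Sigma$ is the covariance matrix of $(r_0,\dots,r_N)$, and hence
\[
\Sigma\preceq2\widetilde\Sigma .
\]
This recovers \cite[Proposition 5.1]{BP}. The argument applies to every chain \eqref{eq:chain} for which $f(X_0),\dots,f(X_N)$ are square integrable.

\section{Conclusion}

The covariances of the tangent-decoupled sequence lie exactly halfway between those of the chain and those of its reflection. This accounts for the factor $2$ in the variance comparison, and it transfers the law of large numbers from the chain to the decoupled sequence. It also identifies the extremal cases: when the time-average variance constants are finite, $\sigma_f^2=2\,\widetilde\sigma_f^{\,2}$ if and only if the reflected sum has variance $o(N)$.

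\end{document}
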